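# Beating PCA with Autoencoders: a steep price

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous autoencoder can reconstruct Gaussian data almost perfectly from one latent coordinate, at the cost of extreme sensitivity to its input. We determine how much of this power remains when the reconstruction map is $L$-Lipschitz. For every Gaussian distribution, every latent dimension $k$ and every $L\ge1$, we characterize the least mean squared error, up to universal factors on $L$ and on the error. For isotropic data in dimension $n>k$, the Lipschitz constant needed to reach relative error $\varepsilon<1/4$ is of order $(n/k)\,\varepsilon^{-1/k}$. The lower bound holds for all architectures. It is matched by a sparse autoencoder with a linear decoder, built from random quantizers and an erasure code. A dense bottleneck achieves the same error with $2k+1$ coordinates, and the factor two is necessary.

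## 1. Introduction

Autoencoders (Hinton & Salakhutdinov, 2006) are the usual nonlinear alternative to principal component analysis (PCA). They serve, for instance, to extract sparse features (Makhzani & Frey, 2014) and to reduce PDE models driven by random fields (Franco et al., 2023). Linear autoencoders cannot improve on PCA (Baldi & Hornik, 1989). Continuous ones can improve on it without limit: one coordinate can store the index of the nearest codeword, with the jumps smoothed out on a set of tiny probability. A fair comparison must therefore account for stability.

Cohen et al. (2022) asked for the optimal rate-distortion performance of stable methods. They identified Lipschitz continuity of the reconstruction map as the standard expression of stability to input noise. They then developed a worst-case theory under a stronger requirement, which bounds the Lipschitz constants of the encoder and decoder separately. Franco et al. (2023) bounded the average reconstruction error from above, without a stability constraint. To our knowledge, the question between these works has remained open: *with $k$ latent coordinates and an $L$-Lipschitz reconstruction map, how small can the mean squared error be?* We answer it for all Gaussian distributions.

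A planar example with $k=1$ shows the difficulty. Tile the plane with small squares and send each square to its center. To restore continuity, let the output slide from one center to the next while the input crosses a thin strip around their common edge. The outputs then lie on a graph. Around a corner of the tiling, however, the output travels along a loop that cannot be contracted in this graph. Repairing the corners creates larger errors, whose best possible contribution turns out to be of order $1/L$.

In general, two effects govern the answer. An autoencoder can capture about $kL$ principal components, and it loses a fraction of each that decays as $L^{-k}$. Our contributions are as follows:

- We show that, on Gaussian data, no $L$-Lipschitz autoencoder with $k$ latent coordinates beats PCA with $\lceil 2kL\rceil$ components.
- We prove a lower bound that captures both effects, and match it by a construction that works for any distribution with the same covariance.
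- We derive consequences for sparse and dense codes, for random fields, and for neural networks with few weights.

## 2. Related work

**Limits of autoencoders.** Shevchenko et al. (2023) compute the optimal error of two-layer autoencoders on Gaussian data. Kvalheim & Sontag (2024) show that a $k$-dimensional manifold can be reconstructed from $k$ coordinates outside a set of arbitrarily small measure. Jacot (2023) distinguishes the rank of the Jacobian from the width of the bottleneck, and bounds the cost of rank-one interpolation. We fix no architecture and allow the data dimension to exceed $k$ by any amount.

**Nonlinear widths.** In the worst case over a Euclidean ball, continuity already prevents compression (DeVore et al., 1989). The stable widths of Cohen et al. (2022) and the Lipschitz widths of Petrova & Wojtaszczyk (2023) are tied to metric entropy. Matt et al. (2026) give probabilistic lower bounds for networks with quantized or bounded weights. Our constraint does not bound the entropy of the outputs, and Proposition 3 shows that it leads to an exponentially different answer.

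**Measuring topological obstructions.** Tanielian et al. (2020) and Salmona et al. (2022) turn a topological obstruction for Lipschitz generators into a lower bound on the Gaussian mass of an error region. Their targets are disconnected, and their tool is isoperimetry. Our lower bound applies the same principle in codimension $k$, through the area formula. For dimension reduction, Lui et al. (2018) bound retrieval precision using waist inequalities. Alpert & Guth (2015) use trees to build continuous maps most of whose fibers are small.

**Ingredients of the construction.** Pushing space onto a skeleton goes back to Federer & Fleming (1960). We also use random ball carving (Charikar et al., 1998), the gluing of random partitions across scales (Lee & Naor, 2005), quantized frames with erasures (Goyal et al., 2001; Fickus & Mixon, 2012), and a variant of the loss of Huber (1964).

## 3. Our approach

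We first describe the class of autoencoders and compare it with PCA. We then state the general lower bound, and end with the method that attains it.

### 3.1. Notations

The space $H$ is $\mathbb R^n$ or $\ell_2$. We write $x_{\le m}$ and $x_{>m}$ for the first $m$ coordinates of $x$ and for the remaining ones. The projection onto the coordinates in a set $I$ is $P_I$. The Jacobian of $F$ is $J_F$, and matrices carry the operator norm. A *$k$-flat* is an affine subspace of dimension at most $k$. Throughout, $k\ge1$ is an integer.

**Assumption 1** (Gaussian data). *The coordinates of $X\in H$ are independent, with $X_i\sim\mathcal N(0,\lambda_i)$, $\lambda_1\ge\lambda_2\ge\dots$ and $\sum_i\lambda_i<\infty$.*

Every centered Gaussian vector in a separable Hilbert space has this form in its principal axes. In $\mathbb R^n$, we set $\lambda_i=0$ for $i>n$.

**Definition 1.** *A $(k,L)$-autoencoder is an $L$-Lipschitz map $F:H\to H$ satisfying at least one of the following:*

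*(a) its range is covered by countably many locally Lipschitz images of $\mathbb R^k$;*

*(b) $F=g\circ f$, where $f:H\to\mathbb R^k$ is continuous and $g$ is arbitrary.*

Condition (b) describes a dense bottleneck. Condition (a) allows a discrete label in addition to $k$ real numbers. It covers $k$-sparse codes over any countable dictionary, as well as mixtures of local PCA models. The quantity of interest is

$$\mathcal E(k,L)=\inf\big\{\mathbb E\|F(X)-X\|^2:\ F\text{ is a }(k,L)\text{-autoencoder}\big\}.$$

Theorems 1 and 2 use only the following consequence of the definition.

**Lemma 1.** *Let $F$ be a $(k,L)$-autoencoder, $I$ a finite set of indices, $x\in H$ and $s>0$. The map $\Phi(z)=s^{-1}P_I\big(F(x+sz)-x\big)$ on $\mathbb R^I$ is $L$-Lipschitz, and $J_\Phi$ has rank at most $k$ almost everywhere.*

### 3.2. Comparing autoencoders with PCA

**Theorem 1.** *Under Assumption 1, $\ \mathcal E(k,L)\ge\sum_{i>\lceil 2kL\rceil}\lambda_i$.*

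The right-hand side is the error of PCA with $\lceil 2kL\rceil$ components. The proof, given in Appendix A, rests on the integration by parts of Stein (1981). Each well-reconstructed component contributes about one to the mean trace of the Jacobian, and this trace is at most $kL$.

### 3.3. The cost of high accuracy

In $\mathbb R^n$, Theorem 1 says nothing once $2kL\ge n$. Exact reconstruction remains impossible, and the next result quantifies the remaining error.

**Proposition 1.** *Let $n>k$ and $Z\sim\mathcal N(0,I_n)$. Let $\Phi:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz, with $\operatorname{rank}J_\Phi\le k$ almost everywhere. Then*

$$\mathbb E\Big[\|\Phi(Z)-Z\|^2\Big(2+\frac{45k}{n}\|J_\Phi(Z)\|\Big)^k\Big]\ge\frac n2\,100^{-k},\tag{1}$$

$$\mathbb E\|\Phi(Z)-Z\|^2\ge\frac n4\min\Big\{1,\Big(\frac{n}{4900\,kL}\Big)^k\Big\}.\tag{2}$$

For a general covariance, define

$$\Psi(k,L)=\sum_{i>k}\lambda_i\,\min\Big\{1,\Big(\frac{i}{kL}\Big)^k\Big\}.$$

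**Theorem 2** (Lower bound). *Under Assumption 1, $\ \mathcal E(k,L)\ge\frac18\,\Psi(k,20000L)$.*

Both results are proved in Appendix B. In dimension $k+1$, the range of $\Phi$ has no volume, whereas any continuous map uniformly close to the identity covers a ball. If we truncate the error of $\Phi$, the poorly reconstructed points must supply all of this volume. To reach dimension $n$, we restrict $\Phi$ to random $(k+1)$-dimensional slices, where its Jacobian is typically smaller by a factor of order $k/n$.

### 3.4. Quantization with erasures

The matching autoencoder works in four steps.

1. Project the leading coordinates of the input onto $100k$ redundant views, any $2k$ of which can be lost.
2. Quantize each view with an independent random partition.
3. Gradually erase a view as it approaches a cell boundary, and decode from what remains. Each partly erased view uses one real latent coordinate.
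4. Where too many views are close to a boundary, move continuously to a coarser scale. This uses one more coordinate.

If $N$ coordinates are kept, each view has dimension about $N/k$. It meets a boundary strip of relative width $1/L$ with probability of order $N/(kL)$. A change of scale requires $k$ such events at once, which explains the form of $\Psi$.

**Theorem 3** (Upper bound). *There is a universal constant $C$ with the following property. Let $X\in H$ be any square-integrable random vector with $\mathbb EX_i^2=\lambda_i$. For all $L\ge1$ and $\eta>0$, there is an $L$-Lipschitz map $F$, whose range is bounded and contained in finitely many $k$-flats, such that*

$$\mathbb E\|F(X)-X\|^2\le\Psi(k,L/C)+\eta.$$

The proof is in Appendix C. Together, Theorems 2 and 3 give, for every Gaussian distribution and all $k,L\ge1$,

$$\boxed{\ \tfrac18\,\Psi(k,20000L)\ \le\ \mathcal E(k,L)\ \le\ \Psi(k,L/C).\ }$$

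Up to these constants, the Gaussian is also the hardest distribution with a given covariance.

## 4. Applications

The statements of this section are proved in Appendix D.

### 4.1. Isotropic data

**Corollary 1.** *Let $X\sim\mathcal N(0,I_n)$, $1\le k<n$ and $0<\varepsilon<1/4$. Up to universal factors, the infimum of the values $L$ for which some $(k,L)$-autoencoder has error at most $\varepsilon n$ is*

$$\frac nk\,\varepsilon^{-1/k}.$$

Once $k\ge\log(1/\varepsilon)$, the required sensitivity is of the order of the compression ratio.

### 4.2. Sparse and dense codes

**Proposition 2.** *The map of Theorem 3 can be written as $g\circ f$ in each of the following ways:*

*(i) $g$ is linear, and $f$ is continuous with at most $k+1$ nonzero coordinates, which are nonnegative and sum to one;*

*(ii) $f:H\to\mathbb R^{2k+1}$ is Lipschitz and $g$ is $1$-Lipschitz.*

*Conversely, let $X\sim\mathcal N(0,I_n)$ with $n\ge2j+2$ and $j\ge1$. If $f:\mathbb R^n\to\mathbb R^{2j}$ is continuous and $g\circ f$ is $L$-Lipschitz with $L\ge1$, then its mean squared error is at least $c_nL^{-j}$, where $c_n>0$ depends only on $n$.*

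Thus, for isotropic data with $n\ge 2k$, a dense bottleneck needs at least $2k-1$ coordinates to achieve the decay $L^{-k}$, and $2k+1$ suffice. A sparse code needs only $k+1$ active coordinates.

Constraining the encoder and decoder separately changes the answer much more.

**Proposition 3.** *Let $X\sim\mathcal N(0,I_n)$ and $p\le n$. If $f:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^p\to\mathbb R^n$ are Lipschitz and $\mathbb E\|g(f(X))-X\|^2\le n/16$, then $\operatorname{Lip}(f)\operatorname{Lip}(g)\ge 2^{n/p}/5$.*

For $p\ge3$, Theorem 3 and Proposition 2 reach the same error with $\operatorname{Lip}(g\circ f)=O(n/p)$ and $\operatorname{Lip}(g)\le1$.

### 4.3. Random fields and networks with few weights

**Corollary 2.** *Under Assumption 1, suppose that $\lambda_i=i^{-1-2s}$ with $s>0$. For all $k\ge2s+1$ and $L\ge1$, we have $\mathcal E(k,L)\asymp(kL)^{-2s}$, with constants depending only on $s$.*

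Up to constants, this is the spectrum of a Matérn field of smoothness $r$ on $[0,1]^d$, with $s=r/d$.

For functions of smoothness $r$, deep networks with $W$ weights can approach the rate $W^{-2s}$, instead of the classical $W^{-s}$, by choosing their weights discontinuously (Yarotsky & Zhevnerchuk, 2020). Theorem 1 quantifies the instability that such rates require on average. Networks with $W$ real weights and locally Lipschitz activations satisfy condition (a) with $k=W$, whatever their depth and weight magnitudes. Hence any rule with root mean squared error $O(W^{-\beta})$ on this field, where $\beta>s$, maps targets to fitted functions with $L^2$ Lipschitz constant $\Omega(W^{\beta/s-1})$.

## 5. Conclusion

We have characterized the trade-off between latent dimension, stability and reconstruction error for Gaussian data. The characterization is up to a constant factor in $L$, so the error itself may be determined only up to a factor exponential in $k$. For dense codes, the high-accuracy exponent is determined to within one. Our construction uses very large codebooks, and we do not know whether efficiently trainable networks attain the same trade-off.

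## A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** The Lipschitz bound is immediate, so $\Phi$ is differentiable almost everywhere.

Under (a), suppose that a minor of $J_\Phi$ of order $k+1$ is nonzero on a set of positive measure. Keep the corresponding outputs and, using Fubini's theorem, freeze the other inputs. This gives a Lipschitz map of $\mathbb R^{k+1}$ into itself whose Jacobian determinant is nonzero on a set of positive measure. Its range is Lebesgue-null by (a), which contradicts the area formula.

Under (b), suppose that $J_\Phi(z)$ is injective on a subspace $S$ of dimension $k+1$. Then $\Phi(z+h)\ne\Phi(z-h)$ for all small nonzero $h\in S$. This contradicts the Borsuk–Ulam theorem for $h\mapsto f(x+s(z+h))$ on a small sphere of $S$. ∎

**Proof of Theorem 1.** For $\lambda_i>0$, put $a_i=\mathbb E[X_iF_i(X)]/\lambda_i$ and $w_i=\min\{1,2\max(a_i,0)\}$. By Cauchy–Schwarz,

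$$\mathbb E(X_i-F_i(X))^2\ge\lambda_i(1-a_i)^2\ge\lambda_i(1-w_i).$$

Fix a finite set $I$ of such indices and condition on the other coordinates. Gaussian integration by parts shows that $\sum_{i\in I}a_i$ is the mean trace of the matrix $(\partial_jF_i)_{i,j\in I}$. By Lemma 1, this trace is at most $kL$. Taking $I$ among the indices with $a_i>0$ yields $\sum_iw_i\le2kL$. Since $0\le w_i\le1$ and $(\lambda_i)$ is nonincreasing, $\sum_i\lambda_iw_i\le\sum_{i\le\lceil2kL\rceil}\lambda_i$. ∎

## B. Proofs of Proposition 1 and Theorem 2

### B.1. One dimension more than the code

Set $m=k+1$. Let $\varphi:\mathbb R^m\to\mathbb R^m$ be Lipschitz with $\det J_\varphi=0$ almost everywhere. We claim that, for $\zeta\sim\mathcal N(0,I_m)$,

$$\mathbb E\big[\|\varphi(\zeta)-\zeta\|^2\,(2+\|J_\varphi(\zeta)\|)^k\big]\ge m\,10^{-m}.\tag{3}$$

Let $\mathcal B$ be the closed centered ball of radius $\sqrt m$, and let $\pi$ be the projection onto it. Put $v(z)=\varphi(z)-z$ and $\tilde\varphi(z)=z+\pi(v(z))$. For $y\in\mathcal B$, the map $z\mapsto y-\pi(v(z))$ has a fixed point in $2\mathcal B$ by Brouwer's theorem. Hence $\mathcal B\subset\tilde\varphi(2\mathcal B)$.

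On $\{\|v\|\le\sqrt m\}$, we have $\tilde\varphi=\varphi$, so $\det J_{\tilde\varphi}=0$ almost everywhere on this set. On its complement, $J_{\tilde\varphi}=I+J_\pi J_v$, where $J_\pi$ has rank $k$ and norm at most one. There, $|\det J_{\tilde\varphi}|\le(2+\|J_\varphi\|)^k$. Since $\mathcal B$ contains $[-1,1]^m$, the area formula gives

$$2^m\le\int_{2\mathcal B}\mathbf 1\{\|v\|>\sqrt m\}\,(2+\|J_\varphi\|)^k\,dz.$$

The indicator is at most $\|v\|^2/m$, and the Gaussian density on $2\mathcal B$ is at least $(\sqrt{2\pi}\,e^2)^{-m}\ge20^{-m}$. This proves (3).

### B.2. Isotropic setting

Write $V=\Phi(Z)-Z$ and $J=J_\Phi(Z)$. Let $P$ be an orthogonal projector of rank $m$. Condition on $(I-P)Z=w$ and apply (3) to $z\mapsto P\Phi(z+w)$ on the range of $P$. By Fubini's theorem, this is legitimate for almost every $w$. We obtain

$$\mathbb E_Z\big[\|PV\|^2(2+\|PJP\|)^k\big]\ge m\,10^{-m}.\tag{4}$$

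Now choose $P$ uniformly at random, with $V$ and $J$ fixed. For a unit vector $u$, the moments of the Beta distribution give

$$\mathbb E_P\|Pu\|^{2p}=\prod_{i=0}^{p-1}\frac{m+2i}{n+2i}.$$

In particular, $\mathbb E_P\|Pu\|^4\le2(m/n)^2$ and $\mathbb E_P\|Pu\|^{4k}\le(5k/n)^{2k}$.

Let $\Pi$ be an orthogonal projector of rank $k$. The unit sphere of its range has a $1/2$-net of size at most $5^k$, and $\|P\Pi\|$ is at most twice the maximum of $\|Pu\|$ over this net. Therefore

$$\mathbb E_P\|P\Pi\|^{4k}\le2^{4k}\,5^k\,(5k/n)^{2k}\le(45k/n)^{2k}.$$

We can write $J=\Pi_1J\Pi_2$ for two such projectors, so that $\|PJP\|\le\|J\|\,\|P\Pi_1\|\,\|P\Pi_2\|$. By Cauchy–Schwarz, $\mathbb E_P\|PJP\|^{2k}\le(45k\|J\|/n)^{2k}$. Cauchy–Schwarz and Minkowski's inequality then give

$$\mathbb E_P\big[\|PV\|^2(2+\|PJP\|)^k\big]\le\sqrt2\,\frac mn\,\|V\|^2\Big(2+\frac{45k}{n}\|J\|\Big)^k.$$

Averaging (4) over $P$ and using $10^{-m}\ge100^{-k}$ proves (1).

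If $kL\ge n/2$, then $2+45kL/n\le49kL/n$, and (2) follows from (1). If $kL<n/2$, integration by parts gives $\mathbb E\langle Z,Z-\Phi(Z)\rangle=n-\mathbb E\operatorname{tr}J\ge n/2$. Cauchy–Schwarz then yields $\mathbb E\|V\|^2\ge n/4$. ∎

### B.3. General covariance

Consider the disjoint blocks $I_0=\{1,\dots,m\}$ and $I_a=\{2^{a-1}m+1,\dots,2^am\}$ for $a\ge1$. Their sizes satisfy $n_a\ge\max(m,2^{a-1}m)$. Put $s_a^2=\lambda_{2^am}$.

When $s_a>0$, we can represent $X$ as $X'+s_aZ$, where $Z$ is standard Gaussian on $\mathbb R^{I_a}$ and independent of $X'$. Conditioning on $X'$, Lemma 1 and (2) give

$$\mathbb E\|P_{I_a}(F(X)-X)\|^2\ge\frac{n_as_a^2}{4}\min\Big\{1,\Big(\frac{n_a}{4900\,kL}\Big)^k\Big\}.$$

There are at most $2n_a$ indices with $2^am\le i<2^{a+1}m$. Each has $\lambda_i\le s_a^2$ and $i\le4n_a$. Their total contribution to $\Psi(k,20000L)$ is thus at most eight times the right-hand side, and it is zero if $s_a=0$. These ranges cover all $i>k$, so summing over $a$ proves Theorem 2. ∎

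## C. Proof of Theorem 3

We first work in $\mathbb R^N$ with $N=kM$, and fix a parameter $\Lambda\ge1$. The span of the first $k$ coordinate vectors is denoted by $H_k$.

### C.1. Random quantizers

For $v\in\mathbb R^M$, let $\mu(v)=\min\{m\ge1:\|v_{>m}\|<1/2\}$. The *margin* of a map $q$ on $\mathbb R^M$ is

$$d(v)=\operatorname{dist}\big(v,\{v':q(v')\ne q(v)\}\big).$$

If $q(v)=q(v')$, then $d(v)$ and $d(v')$ are distances to the same set. Otherwise, both are at most $\|v-v'\|$. In particular, $d$ is $1$-Lipschitz.

**Lemma 2.** *There is a random map $q:\mathbb R^M\to\mathbb R^M$ that almost surely takes finitely many values on each bounded set and satisfies $\|q(v)-v\|\le3$ for all $v$. Moreover, $\mathbb P(d(v)<r)\le4\mu(v)r$ for all $v$ and $r>0$.*

*Proof.* For each $m\le M$, take an independent unit-intensity Poisson process on $\mathbb R^m\times(0,\infty)$, viewed as centers with arrival times. Let $p_m(w)$ be the earliest center within distance $1$ of $w$. A bounded set is covered by finitely many balls of radius $1/2$, each of which receives a center in finite time. Hence $p_m$ takes finitely many values on it.

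Let $r\le1/2$. The map $p_m$ is constant on the ball of radius $r$ around $w$ if the earliest center within distance $1+r$ of $w$ lies within distance $1-r$. This has probability $\big(\frac{1-r}{1+r}\big)^m\ge1-2mr$.

Draw $\xi$ uniformly in $[1,2]$, independently of the processes. Set

$$\ell(v)=\min\{m\ge1:\|v_{>m}\|\le\xi\},\qquad q(v)=\big(p_{\ell(v)}(v_{\le\ell(v)}),0\big).$$

Then $\|q(v)-v\|\le\sqrt5$. On the ball of radius $r$ around $v$, we have $\ell\le\mu(v)$. The function $\ell$ is constant there unless $\xi$ is within $r$ of $\|v_{>m}\|$ for some $m<\mu(v)$. This has probability at most $2\mu(v)r$. Given $\xi$, the map $p_{\ell(v)}$ is nonconstant on the projected ball with probability at most $2\mu(v)r$. This proves the bound for $r\le1/2$, and it is trivial for larger $r$. ∎

### C.2. Redundant views

**Lemma 3.** *Let $B=100k$. There are $u_1,\dots,u_B\in\mathbb R^k$ such that, for all $z$ and all sets $S$ with $|S|\le2k$,*

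$$\sum_b\langle u_b,z\rangle^2\le\|z\|^2,\qquad\sum_{b\notin S}\langle u_b,z\rangle^2\ge\|z\|^2/20.$$

*Proof.* We use the random construction of Fickus & Mixon (2012). For a standard Gaussian $p\times k$ matrix with $p\ge k$, each of the events $s_{\max}>\sqrt p+\sqrt k+t$ and $s_{\min}<\sqrt p-\sqrt k-t$ has probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).

Take $t=5\sqrt k$. Apply the first bound to a $100k\times k$ matrix, and the second to its $\binom{100k}{2k}\le e^{10k}$ submatrices with $98k$ rows. With positive probability, none of these events occurs. Divide the rows by $16\sqrt k$, and note that $(\sqrt{98}-6)^2/256>1/20$. ∎

Split $x\in\mathbb R^N$ into consecutive groups $x^1,\dots,x^M\in\mathbb R^k$. Define the views $A_bx=(\langle u_b,x^l\rangle)_{l\le M}\in\mathbb R^M$. For $|S|\le2k$ and any $v_1,\dots,v_B\in\mathbb R^M$,

$$\sum_b\|A_bx\|^2\le\|x\|^2,\qquad\Big\|\sum_bA_b^\top v_b\Big\|^2\le\sum_b\|v_b\|^2,\qquad\sum_{b\notin S}A_b^\top A_b\succeq\frac{I}{20}.\tag{5}$$

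### C.3. Decoding at one scale

Fix realizations $q_1,\dots,q_B$ of the quantizer of Lemma 2, with margins $d_b$. Count the partly erased views by $\nu(x)=\#\{b:d_b(A_bx)<1/\Lambda\}$.

**Lemma 4.** *There is a map $Q:\mathbb R^N\to\mathbb R^N$ such that:*

*(i) $Q$ is $10^5\Lambda$-Lipschitz and $\|Q(x)-x\|\le1300\sqrt k$;*

*(ii) $Q(x)\in H_k$ whenever $\|x_{>k}\|\le\sqrt k$;*

*(iii) if $\nu(x)\le k$, then $Q(x)$ lies in a $\nu(x)$-flat, and finitely many flats suffice as $x$ ranges over a bounded set.*

*Proof.* Choose a polytope $K\subset\mathbb R^M$ between the centered balls of radii $1$ and $2$. Let $\pi_\tau$ be the projection onto $\tau K$. Then $\|\pi_\tau(z)\|\le\min(\|z\|,2\tau)$, and

$$\|\pi_{\tau'}(z)-\pi_\tau(z)\|\le2|\tau'-\tau|.\tag{6}$$

To see (6), assume $\tau,\tau'>0$, the other cases being immediate. Write the two projections as $\tau p$ and $\tau'p'$ with $p,p'\in K$, and put $\Delta=\tau'p'-\tau p$. Their variational inequalities give $\langle z-\tau p,p'-p\rangle\le0$ and $\langle z-\tau'p',p-p'\rangle\le0$. Adding these yields $\langle\Delta,p'-p\rangle\le0$. Hence $\|\Delta\|^2\le(\tau'-\tau)\langle\Delta,p'\rangle$, which implies (6).

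*The decoder.* Let $U=\{\nu\le k\}$. For $x\in U$, put

$$c_b=q_b(A_bx),\qquad\tau_b=1000\min\{1,\Lambda d_b(A_bx)\},\qquad\Gamma_x(y)=\sum_bA_b^\top\pi_{\tau_b}(A_by-c_b).$$

A projection onto a closed convex set is the gradient of a convex function. So $\Gamma_x=\nabla W_x$ for a convex function $W_x$, which is a sum of one convex term per view. By (5), $\|\Gamma_x(x)\|\le3\sqrt B=30\sqrt k$.

Consider the ball $\|y-x\|\le970\sqrt k$. On it, $\sum_b\|A_by-c_b\|^2\le1000^2k$. Thus all but at most $2k$ indices satisfy both $\tau_b=1000$ and $\|A_by-c_b\|<1000$. For those indices, $\pi_{\tau_b}$ is the identity near $A_by-c_b$. By (5), $W_x$ is $\frac1{20}$-strongly convex near each point of the ball, hence on the ball.

Its minimizer $Y(x)$ on the ball therefore satisfies

$$\|Y(x)-x\|\le20\|\Gamma_x(x)\|\le600\sqrt k.$$

It is an interior point, so $\Gamma_x(Y(x))=0$.

*Lipschitz bound.* Let $x,x'\in U$, and mark the quantities attached to $x'$ with primes. For every $y$ and $b$,

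$$\|\pi_{\tau_b}(A_by-c_b)-\pi_{\tau'_b}(A_by-c'_b)\|\le4000\Lambda\|A_b(x-x')\|.$$

If $c_b=c_b'$, this follows from (6). Otherwise, both margins are at most $\|A_b(x-x')\|$, and the left-hand side is at most $2\tau_b+2\tau_b'$.

If $\|x-x'\|\le\sqrt k$, then $Y(x')$ lies in the ball where $W_x$ is strongly convex. By (5),

$$\|Y(x)-Y(x')\|\le20\,\|\Gamma_x(Y(x'))-\Gamma_{x'}(Y(x'))\|\le80000\Lambda\|x-x'\|.$$

If $\|x-x'\|>\sqrt k$, the bound on $Y-\mathrm{id}$ gives $\|Y(x)-Y(x')\|\le1201\|x-x'\|$.

*Flats.* For a face $\phi$ of $K$, including $K$ itself, let $\Pi_\phi$ be the orthogonal projector onto its direction space. Let $a_\phi$ be the point of its affine hull closest to the origin. If $\pi_\tau(z)$ lies in the relative interior of $\tau\phi$, then $\pi_\tau(z)=\Pi_\phi z+\tau a_\phi$. For $\tau=0$, we use this formula with any vertex $\phi$. The equation $\Gamma_x(Y(x))=0$ thus reads

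$$\Big(\sum_bA_b^\top\Pi_{\phi_b}A_b\Big)Y(x)=\sum_bA_b^\top\big(\Pi_{\phi_b}c_b-\tau_ba_{\phi_b}\big).$$

All but at most $2k$ of the faces $\phi_b$ equal $K$, so the matrix is invertible. Fix the faces, the values $c_b$, and the set of $\nu(x)$ indices with $\tau_b<1000$. Then $Y(x)$ is an affine function of those $\nu(x)$ thresholds. There are finitely many such choices when $x$ is bounded.

*Extension.* Extend $Y-\mathrm{id}$ from $U$ to $\mathbb R^N$ by Kirszbraun's theorem, and project its values onto the ball of radius $600\sqrt k$. This extends $Y$ with Lipschitz constant at most $10^5\Lambda$ and the same bound on $Y-\mathrm{id}$.

Finally, choose a polytope in $H_k^\perp$ between the centered balls of radii $601\sqrt k$ and $700\sqrt k$ of that subspace. Let $\pi'$ be the projection onto it, and set $Q=(\mathrm{id}-\pi')\circ Y$. The map $\mathrm{id}-\pi'$ is $1$-Lipschitz, has finitely many affine pieces, and moves points by at most $700\sqrt k$. It sends $y$ into $H_k$ whenever $\|y_{>k}\|\le601\sqrt k$. Properties (i)–(iii) follow. ∎

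### C.4. Gluing the scales

Fix $\delta>0$ and let $\delta_j=2^j\delta$ for $j\ge0$. Draw independent quantizers for all pairs $(j,b)$, with margins $d_b^{(j)}$. Let $Q^{(j)}$ be the corresponding maps of Lemma 4, and set

$$Q_j(x)=\delta_jQ^{(j)}(x/\delta_j),\qquad D_{j,b}(x)=\delta_jd_b^{(j)}(A_bx/\delta_j),\qquad\nu_j(x)=\#\{b:D_{j,b}(x)<\delta_j/\Lambda\}.$$

Let $\rho_j(x)$ be the mean of the $k$ smallest among the $2B$ numbers $D_{j,b}(x)$ and $D_{j+1,b}(x)$. By (5), the vector of these numbers is a $\sqrt2$-Lipschitz function of $x$. Hence $\rho_j$ is $\sqrt{2/k}$-Lipschitz.

With $t(x)=\|x_{>k}\|/\sqrt k$, define the local scale

$$\sigma(x)=\max\Big\{\delta,\ \sup_{j\ge0}h_j(x)\Big\},\qquad h_j=\min\{4\delta_j-\Lambda\rho_j,\ 4t-2\delta_j\}.$$

It is at most $\max(\delta,4t)$, and it is $4\Lambda/\sqrt k$-Lipschitz. For $s\ge\delta$, let $R(x,s)$ interpolate linearly in $s$ between the values $R(x,\delta_j)=Q_j(x)$. Set

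$$G(x)=R(x,\sigma(x)).$$

*Lipschitz constant and error.* The map $R$ is $10^5\Lambda$-Lipschitz in $x$. Since $\|Q_{j+1}-Q_j\|\le3900\sqrt k\,\delta_j$, it is $3900\sqrt k$-Lipschitz in $s$. So $G$ is $C_1\Lambda$-Lipschitz with $C_1=2\cdot10^5$. By Lemma 4(i),

$$\|G(x)-x\|\le1300\sqrt k\,\sigma(x).\tag{7}$$

*Range.* Suppose that $\delta_j\le\sigma(x)\le\delta_{j+1}$. Then $G(x)$ lies on the segment from $Q_j(x)$ to $Q_{j+1}(x)$. Since $h_j(x)\le2\delta_j$, one of two cases holds.

- If $t(x)\le\delta_j$, both endpoints lie in $H_k$ by Lemma 4(ii).
- If $\rho_j(x)\ge2\delta_j/\Lambda$, then $\nu_j(x)+\nu_{j+1}(x)\le k-1$. By Lemma 4(iii), $G(x)$ lies in the affine hull of two flats, which has dimension at most $\nu_j(x)+\nu_{j+1}(x)+1\le k$.

Only finitely many scales are used on a bounded set. Its image under $G$ is therefore contained in finitely many $k$-flats.

### C.5. Expected scale

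Fix $x$. If $h_j>0$, then $\delta_j<2t$ and $\rho_j<4\delta_j/\Lambda$. Also $h_j\le4\delta_j$. Hence

$$\sigma^2\le\delta^2+16\sum_{j:\,\delta_j<2t}\delta_j^2\,\mathbf 1\{\rho_j<4\delta_j/\Lambda\}.\tag{8}$$

Put $\mu_{j,b}=\mu(A_bx/\delta_j)$, which is nonincreasing in $j$, and $\theta=4\delta_j/\Lambda$. By Lemma 2, each $D\in\{D_{j,b},D_{j+1,b}\}$ satisfies $\mathbb P(D<r)\le4\mu_{j,b}r/\delta_j$ for all $r>0$. Integrating gives $\mathbb Ee^{-D/\theta}\le16\mu_{j,b}/\Lambda$.

These $2B$ variables are independent. By Markov's inequality, any $k$ given ones have sum below $k\theta$ with probability at most $(16e/\Lambda)^k$ times the product of their $\mu_{j,b}$. This product is at most the mean of the $k$-th powers of its factors. Summing over the $\binom{200k}{k}\le(200e)^k$ choices yields

$$\mathbb P(\rho_j<4\delta_j/\Lambda)\le\Big(\frac{3200e^2}{\Lambda}\Big)^k\frac1B\sum_b\mu_{j,b}^k.\tag{9}$$

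We now sum over the scales, using $\sum_{j:\,\delta_j\le s}\delta_j^2\le\frac43s^2$. Write $v=A_bx$. For $l\ge2$, we have $\mu_{j,b}\ge l$ exactly when $\delta_j\le2\|v_{>l-1}\|$. Thus

$$\sum_j\delta_j^2(\mu_{j,b}^k-1)\le\frac{16}3\sum_{l\ge2}\big(l^k-(l-1)^k\big)\|v_{>l-1}\|^2=\frac{16}3\sum_{l\ge2}(l^k-1)\,v_l^2.$$

Moreover, $\sum_b(A_bx)_l^2\le\|x^l\|^2$ and $k\sum_{j:\,\delta_j<2t}\delta_j^2\le\frac{16}3\sum_{l\ge2}\|x^l\|^2$. Since $k\le B$, we obtain

$$k\sum_{j:\,\delta_j<2t}\delta_j^2\,\frac1B\sum_b\mu_{j,b}^k\le\frac{16}3\sum_{l\ge2}l^k\|x^l\|^2.$$

A coordinate $i$ in a group $l\ge2$ satisfies $l\le2i/k$. Combining this with (8) and (9) gives a universal $C_2\ge1$ such that

$$1300^2k\,\mathbb E\sigma(x)^2\le1300^2k\delta^2+\sum_{k<i\le N}\Big(\frac{C_2\,i}{k\Lambda}\Big)^kx_i^2.\tag{10}$$

### C.6. End of the proof

Let $C=C_1C_2$. If $L<C$ or $\dim H\le k$, let $F$ be the projection onto the first $k$ coordinates. Its error is $\Psi(k,L/C)$.

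Otherwise, take $\Lambda=L/C_1$, $n_0=\min(\lfloor kL/C\rfloor,\dim H)$ and $M=\lceil n_0/k\rceil$. Let $P$ keep the first $n_0$ coordinates, padding with zeros where needed. Integrate (10) against the law of $PX$, and fix quantizers for which $\mathbb E_X\sigma(PX)^2$ is at most its average. The function $\sigma$ depends only on the quantizers, so the extensions in Lemma 4 can be chosen afterwards.

By (7), the $L$-Lipschitz map $F=P\circ G\circ P$ satisfies

$$\mathbb E\|F(X)-X\|^2\le1300^2k\delta^2+\sum_{k<i\le n_0}\Big(\frac{Ci}{kL}\Big)^k\lambda_i+\sum_{i>n_0}\lambda_i=1300^2k\delta^2+\Psi(k,L/C).$$

Choose $\delta$ so that the first term is at most $\eta/2$.

In both cases, precompose $F$ with the projection onto a large centered ball. By dominated convergence, a sufficiently large radius adds at most $\eta/2$ to the error. The range is then bounded and lies in finitely many $k$-flats. ∎

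## D. Proofs for Section 4

**Corollary 1.** If the error is at most $\varepsilon n$ with $\varepsilon<1/4$, then (2) gives $L\ge\frac{n}{4900k}(4\varepsilon)^{-1/k}$. Conversely, for $L=C\frac nk\varepsilon^{-1/k}$ we have $\Psi(k,L/C)\le(n-k)\varepsilon<n\varepsilon$, and Theorem 3 applies. ∎

**Proposition 2.** The range of $F$ lies in a finite union of polytopes of dimension at most $k$. Triangulate this union. Let $f(x)$ be the barycentric coordinates of $F(x)$, and let $g$ send each basis vector to the corresponding vertex. This proves (i).

Differences of points of the range lie in finitely many linear subspaces of dimension at most $2k+1$. A generic linear map $T$ from their span to $\mathbb R^{2k+1}$ is injective on each of them. After rescaling, $\|Ty-Ty'\|\ge\|y-y'\|$ on the range. Take $f=T\circ F$, and let $g$ be a Kirszbraun extension of the inverse of $T$ on the range. This proves (ii).

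For the converse, we use the van Kampen–Flores theorem (Matoušek, 2003, Theorem 5.1.1). It states that every continuous map from the $j$-skeleton of a $(2j+2)$-simplex to $\mathbb R^{2j}$ identifies two points lying in disjoint faces.

Place such a skeleton $\Sigma$ in $\mathbb R^n$, with disjoint faces at distance at least $6$. Every translate $z+\Sigma$ then contains a point where $e(x)=\|g(f(x))-x\|$ is at least $3$. The function $e$ is $2L$-Lipschitz, and $\Sigma$ has a $1/L$-net $\mathcal N$ of size at most $C_nL^j$. Hence

$$\sum_{w\in\mathcal N}e(z+w)^2\ge1\quad\text{for every }z.$$

Integrate over the unit ball. The points $z+w$ stay in a ball that does not depend on $L$, on which the Gaussian density is bounded below. This gives $\mathbb E\,e(X)^2\ge c_nL^{-j}$. ∎

**Proposition 3.** Rescale so that $f$ is $1$-Lipschitz and $g$ is $\kappa$-Lipschitz, with $\kappa=\operatorname{Lip}(f)\operatorname{Lip}(g)$. Let $Y=f(X)+s\zeta$, where $\zeta\sim\mathcal N(0,I_p)$ is independent of $X$ and $s^2=n/(16p\kappa^2)$. The triangle inequality gives $\mathbb E\|g(Y)-X\|^2\le n/4$. By the Gaussian rate-distortion bound, the mutual information satisfies $I(X;Y)\ge\frac n2\log4$.

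By the Gaussian Poincaré inequality, each coordinate of $f(X)$ has variance at most one. Therefore $I(X;Y)\le\frac p2\log(1+s^{-2})$. Since $p\le n$, we get $1+16\kappa^2\ge4^{n/p}$, and so $\kappa\ge2^{n/p}/5$. ∎

**Corollary 2.** The lower bound follows from Theorem 1. For $L<C$, PCA gives the upper bound. For $L\ge C$, put $N_0=kL/C$. Since $k\ge2s+1$, each term of $\Psi(k,L/C)$ with $i\le N_0$ is at most $N_0^{-1-2s}$. The remaining terms sum to $O(N_0^{-2s})$, and Theorem 3 concludes. ∎
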